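# How Much of the Play Must Be Observed? Bounds for Observational Imitation

Claude

*Autonomous unpublished manuscript*

**Abstract**

One game imitates another if it can generate every distribution on action profiles that the other generates. We ask how many moves an observer must record jointly to assess this relation. Throughout, games have $t$ moves in a fixed order and finite, history-independent action sets. Two games that can each reproduce the other's pairwise marginals are indistinguishable. One-sided imitation is far more demanding. Reproducing all marginals on $\lceil t/2\rceil+1$ moves implies imitation, while for every $t\ge4$ reproducing all marginals on $\lfloor t/2\rfloor$ moves does not. The threshold is therefore exactly $t/2+1$ for even $t\ge4$. It remains linear in $t$ for games of exact information, that is, for Bayesian networks, when the number of actions per move is bounded.

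**Keywords:** observational imitation, information structure, extensive-form game, Bayesian network, marginal tables

## 1 Introduction

Penalva-Zuasti and Ryall (2003), hereafter PR, study an outsider who wants to learn a game's information structure from the distribution of play. They say that one game *observationally imitates* another if it can generate all of the other's distributions, and that two games are *indistinguishable* if each imitates the other. Their observer sees the whole action profile. Yet their test for indistinguishability (Corollary 2) inspects only pairs and triples of moves in a diagram. This suggests that their theory might survive on much thinner data.

We determine how thin the data can be. Suppose each play reveals at most $k$ moves, or that only $k$-way tables of actions are published. We say that one game *$k$-imitates* another if, for every strategy profile of the latter, it has a single strategy profile that reproduces all of these tables. The question is for which $k$ this implies imitation. We answer it for games with $t$ moves and finite action sets that do not depend on the history.

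For indistinguishability, pairs suffice. This holds for arbitrary information partitions, including those outside the scope of PR's diagram test.

For imitation, the observer needs about half of the moves. We show that $k=\lceil t/2\rceil+1$ always suffices and that, for $t\ge4$, $k=\lfloor t/2\rfloor$ does not. The games in the lower bound differ only in what the last mover knows.

PR's sharpest results concern games of *exact information*, in which each earlier move is observed perfectly or not at all. One might expect a bounded $k$ to suffice there. Our third result shows that it does not. With at most $d$ actions per move, one such game can $k$-imitate another for $k$ proportional to $t$, with a constant depending on $d$, and still miss one of its distributions by at least $1/4$ in total variation.

Section 2 gives two examples. Section 3 sets up the model, and Section 4 states the results. Section 5 discusses related research and limitations. Proofs are in the Appendix.

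## 2 Examples and intuition

Three players simultaneously choose $x_1,x_2,x_3\in\{0,1\}$, and a fourth then chooses $y$. In $\Gamma$, the fourth player learns the parity of $x_1+x_2+x_3$. In $\Gamma'$, she learns the whole history, except that she cannot tell $000$ from $111$.

Let the first three players toss fair coins and the fourth announce the parity. This is impossible in $\Gamma'$, so $\Gamma'$ does not imitate $\Gamma$. However, the rule $y=1+x_1+x_2 \pmod 2$ is available in $\Gamma'$ and gives the same two-way tables. We will see that every strategy profile of $\Gamma$ can be matched in this way. Pairwise data can never reject $\Gamma'$ when the truth is $\Gamma$.

The reverse comparison is different. In $\Gamma'$, the last player can choose $y=1$ exactly when the history is $001$. The two-way tables reveal this rule, and $\Gamma$ cannot reproduce them. Our first result says that pairs always detect a difference in at least one direction.

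The second example has exact information. In the *zigzag game*, senders $s_0,\dots,s_{2n}$ observe nothing. Then monitors $c_1,\dots,c_{2n}$ move, and $c_i$ observes only $s_{i-1}$ and $s_i$:

$$s_0\to c_1\leftarrow s_1\to c_2\leftarrow\cdots\to c_{2n}\leftarrow s_{2n}.$$

In the *rival game*, the monitors move first, then $s_0$, then $s_{2n}$, then the other senders. Everyone observes all earlier moves, except that $s_{2n}$ does not observe $s_0$. The rival game generates exactly the distributions in which $s_0$ and $s_{2n}$ are independent given $c=(c_1,\dots,c_{2n})$.

Suppose the senders toss fair coins and each monitor reports whether her two senders agree. Then $c$ reveals whether $s_0=s_{2n}$, and the independence fails. Now condition the senders on having an even sum. No table on $n$ moves changes. But $c$ now determines $s_0$, so the independence holds.

This trick handles one strategy profile. The difficulty is to handle all of them, including those in which the monitors almost never vary their reports.

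## 3 The model

### 3.1 Games and empirical distributions

Fix a set $T$ of $t$ moves. Move $v$ has a finite action set $A_v$, the same after every history, containing at least two actions, which we label $0$ and $1$. A *game* consists of an order on $T$ and, for each move, a partition of its histories into information sets. Games that are compared share the action sets but may have different orders.

Payoffs and the ownership of moves do not affect imitation. In our examples each player moves once, so recall is perfect.

A behavior strategy profile $\theta$ assigns a distribution $\theta_v(\cdot\mid I)$ on $A_v$ to each information set $I$ of each move $v$. It generates the empirical distribution

$$m_\theta(x)=\prod_{v\in T}\theta_v(x_v\mid I_v(x)),$$

where $I_v(x)$ is the information set of $v$ reached by the profile $x$. Let $M(\Gamma)$ be the set of these distributions.

Write $p(h,\alpha)$ for the probability that a move is reached through history $h$ and takes action $\alpha$. By the chain rule, $p\in M(\Gamma)$ if and only if

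$$p(h,\alpha)\,p(h',\beta)=p(h,\beta)\,p(h',\alpha)\tag{1}$$

for every move, all histories $h,h'$ in a common information set of that move, and all its actions $\alpha,\beta$.

### 3.2 Imitation and $k$-imitation

Following PR, write $\Gamma\preceq\Gamma'$ if $M(\Gamma)\subseteq M(\Gamma')$, and $\Gamma\sim\Gamma'$ if the two sets are equal. Write $p\equiv_k q$ if $p$ and $q$ have the same marginal on every set of at most $k$ coordinates.

**Definition 1.** $\Gamma'$ *$k$-imitates* $\Gamma$, written $\Gamma\preceq_k\Gamma'$, if for every $p\in M(\Gamma)$ there is $q\in M(\Gamma')$ with $q\equiv_k p$.

If $p\equiv_kq$, an observer who inspects at most $k$ moves of each independent play receives identically distributed data under $p$ and $q$. This is true even if she chooses the moves adaptively.

Conversely, $M(\Gamma')$ is compact. So when $k$-imitation fails, it fails on an open set of strategy profiles, which includes completely mixed ones.

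## 4 Assessing imitation from partial records

### 4.1 Indistinguishability

**Proposition 1.** *If $\Gamma\preceq_2\Gamma'$ and $\Gamma'\preceq_2\Gamma$, then $\Gamma\sim\Gamma'$.*

The order two cannot be lowered. Every game generates all product distributions, so any two games $1$-imitate each other.

### 4.2 Imitation

**Proposition 2.** *Consider games with $t$ moves.*

*(i) If $k\ge\lceil t/2\rceil+1$ and $\Gamma\preceq_k\Gamma'$, then $\Gamma\preceq\Gamma'$.*

*(ii) For every $t\ge4$ and every choice of action sets, there are games with $\Gamma\preceq_{\lfloor t/2\rfloor}\Gamma'$ and $\Gamma\not\preceq\Gamma'$. They differ only in the information of the last mover.*

**Corollary 1.** *For even $t\ge4$, the least $k$ for which $k$-imitation always implies imitation is $t/2+1$.*

The factor one half has a simple source. Failure of (1) involves two histories. Where one player must mix to reach both, she can favor only one of them. Strategies can be chosen so that each history relies on rare actions at only half of these moves, and it can then be recognized from those actions. In the other direction, one of the two histories is always disfavored at half of the moves, which leaves room to alter play there unnoticed.

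### 4.3 Games of exact information

Proposition 2(ii) uses coarse signals. The next result needs none.

**Proposition 3.** *For every $d\ge2$ there is a constant $C_d$ with the following property. For every $t\ge5$ and all action sets with at most $d$ elements, there are games $\Gamma,\Gamma'$ of exact information such that:*

*(i) $\Gamma\preceq_k\Gamma'$ for every $k\le t/C_d$;*

*(ii) some $p\in M(\Gamma)$ is at total variation distance at least $1/4$ from every member of $M(\Gamma')$.*

With Proposition 2(i), this shows that the threshold for exact information is $\Theta(t)$ for each fixed $d$.

The games are the zigzag game and its rival. If many monitors vary their reports appreciably, we encode $s_0$ in those reports. Otherwise, the dependence between the end senders can be removed by deleting a very small amount of probability. We then repair the tables using report profiles that have been arranged to determine $s_0$.

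## 5 Discussion

With complete records, these questions are well studied. For exact information, Verma and Pearl (1990) characterize equivalence and Chickering (2002) characterizes inclusion. Games with general partitions are staged trees in the sense of Smith and Anderson (2008). Equations (1) appear in Duarte and Görgen (2020), and equivalence of staged trees is studied by Görgen and Smith (2018) and Duarte, Marigliano and Sturmfels (2021). Penalva and Ryall (2008) is the published development of PR. We know of no earlier bounds for $k$-imitation.

The closest antecedent of Proposition 3 is due to Kočka, Bouckaert and Studený (2001, Section 5). They compare a network imposing one independence with a network containing a long path, and conclude that inclusion has no local graphical characterization. Our pair of games is of their type. Their argument concerns subgraphs and does not produce distributions with matching marginals, which Proposition 3 requires for every strategy profile.

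Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) study networks that share their low-order conditional independencies. Such networks need not be equivalent. Proposition 1 shows that the attainable tables carry more information than those independencies do. Statistical recovery of a network from marginal tables is the subject of a recent preprint (Causal discovery from batched marginal tables, 2026).

Several of our tools are borrowed. The relation $\equiv_k$ is the bounded indistinguishability of Bogdanov et al. (2016). Alternating sums over a cube are the standard perturbations that preserve marginals; see Kahle (2010). Distributions with prescribed low-order marginals and restricted support are studied by Boppana et al. (2019), and Lemma 2 is of that kind. The exchange of path segments in A.4 follows the idea of Karlin and McGregor (1959). Lemma 3 is the usual cycle criterion for difference constraints.

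Three questions remain open. For odd $t$, Proposition 2 leaves a gap of one. Our constant $C_d$ is very large, and we do not know whether it can be made independent of $d$. Finally, we have not treated the infinite or history-dependent action sets that PR also allow.

## Appendix A Proofs

### A.1 Preliminary results

The following lemmas are used for Proposition 3. Probability spaces are finite, points of probability zero are discarded, and $K\ge1$.

**Lemma 1.** *Let $\omega=(\omega_j)_{j\in J}$ have independent coordinates, let $g$ be a function of $\omega$, and let $r_j(\omega_j)\ge0$ have mean one. Put*

$$\tilde g=\sum_{S\subseteq J,\ |S|\le K}\ \sum_{U\subseteq S}(-1)^{|S\setminus U|}\,E[g\mid\omega_U]\prod_{j\in J\setminus U}r_j .$$

*Then $E[f\tilde g]=E[fg]$ for every $f$ that depends on at most $K$ coordinates. The sum has at most $3^{|J|}$ terms.*

*Proof.* Let $f$ depend on the coordinates in $V$, and put

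$$\varphi(U)=E\Big[f\,E[g\mid\omega_U]\prod_{j\notin U}r_j\Big].$$

Integrating out the coordinates outside $V$ shows that $\varphi(U)=\varphi(U\cap V)$. Hence $\sum_{U\subseteq S}(-1)^{|S\setminus U|}\varphi(U)$ vanishes unless $S\subseteq V$. By Möbius inversion, the sum of these quantities over all $S$ is $\varphi(J)=E[fg]$. ∎

Set $\delta=1/(2\cdot12^4)$.

**Lemma 2.** *Take $4K$ independent events, each of probability at most $\delta$. There is a density $W$, a function of their indicators, that preserves the joint law of any $K$ of them and has the following values. It is zero when at least $2K$ of the events occur, and it lies in $[1/2,3/2]$ otherwise.*

*Proof.* Let $g$ indicate that at least $2K$ events occur. Apply Lemma 1 to the indicators, with $r_j\le2$ the density that conditions on the $j$th event failing. Then $\tilde g=0$ unless at most $K$ events occur.

For $|U|\le K$, a union bound gives $E[g\mid\omega_U]\le2^{4K}\delta^K$. Therefore $|\tilde g|\le(12^4\delta)^K\le1/2$. Take $W=1-g+\tilde g$. ∎

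**Lemma 3.** *Let $L,Q$ be nonnegative matrices with at most $d$ rows, where $d\ge2$. Suppose that*

$$\prod_{i=1}^{\ell}L(a_i,b_i)\le\prod_{i=1}^{\ell}Q(a_{i+1},b_i)\tag{2}$$

*for all $1\le\ell\le d$ and all indices, where $a_{\ell+1}=a_1$. Then some matrix $X$ of rank at most one satisfies $L\le X\le Q$ entrywise.*

*Proof.* Set $X=0$ on the zero rows and columns of $L$, and discard them. By (2) with $\ell=2$, the remaining entries of $Q$ are positive.

Give the arc from row $a$ to row $a'$ the weight $w(a,a')=\max_bL(a,b)/Q(a',b)$. By (2), the product of weights around any simple cycle is at most one. So the largest product $x_a$ along a walk starting at $a$, with the empty walk allowed, is finite and positive. It satisfies $x_a\ge w(a,a')x_{a'}$.

Put $y_b=\max_aL(a,b)/x_a$ and $X(a,b)=x_ay_b$. Then $X\ge L$. If $a$ attains the maximum defining $y_b$, then

$$X(a',b)=x_{a'}L(a,b)/x_a\le Q(a',b).\qquad∎$$

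### A.2 Proposition 1

We use four observations.

(a) Fixing the action at a move yields a game on the other moves. By (1), its distributions correspond to the members of $M(\Gamma)$ that take this action surely. Hence $2$-imitation passes to these restricted games.

(b) Replacing the first $t-1$ moves by an indistinguishable game, while keeping the last mover's partition, leaves $M(\Gamma)$ unchanged.

(c) Indistinguishable games with the same order have the same partitions. Otherwise, let everyone else mix uniformly, and let one mover treat differently two histories that only one game separates. This violates (1) in the other game.

(d) Let $h\ne h'$ be profiles on a set $W$ of moves. Their *box* consists of the profiles $w$ with $w_u\in\{h_u,h'_u\}$ for all $u$. Let the moves in $W$ be independent, choosing $h_u$ with probability $1/(4t)$ and $h'_u$ otherwise. Say that a move $z\notin W$ *marks* $h$ if it plays $1$ exactly when $w=h$. Any $q$ with the same pairwise marginals as such a distribution satisfies

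$$q(z=1)>0,\qquad q(z=1,\ w\ne h)=0,\qquad q(w\ne h')\le1/4.\tag{3}$$

We now induct on $t$. The claim is trivial for $t\le2$. For $t\ge3$, by (a), fixing any one action makes the two games indistinguishable. Let $y$ be the last move of $\Gamma$ and $v$ the last move of $\Gamma'$.

**Case 1: $y=v$.** The games on $W=T\setminus\{y\}$ are indistinguishable. By (b), it suffices to show that the two partitions at $y$ agree.

Suppose not. Choose $h,h'$ at minimum Hamming distance on which they disagree, say separated in $\Gamma$ but not in $\Gamma'$. A third profile $h''$ in the box is closer to both. If $h''$ shared $h$'s information set in $\Gamma$, it would share one with $h'$ in $\Gamma'$, hence also in $\Gamma$. This is impossible.

Thus $y$ can mark $h$ in $\Gamma$. By (3), a matching distribution in $M(\Gamma')$ plays $1$ with positive probability after $h$. It also reaches $h'$ and never plays $1$ there. This contradicts (1).

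**Case 2: $y\ne v$.** Put $W=T\setminus\{y,v\}$. Using (b), replace the first $t-1$ moves of $\Gamma'$ by $\Gamma$ with $v$ fixed. Then replace the first $t-1$ moves of $\Gamma$ by the new $\Gamma'$ with $y$ fixed. The games now coincide on $W$. Their orders are $(W,v,y)$ in $\Gamma$ and $(W,y,v)$ in $\Gamma'$.

Fixing a profile $w$ on $W$ leaves two indistinguishable two-move games. Suppose the second mover in one of them separates two actions of the first. She can then generate two-point distributions that force the second mover in the other game to separate every pair of actions. Applying this in both directions leaves two possibilities. Either both second movers see the first move perfectly, and we call $w$ *sighted*, or neither sees anything of it, and we call $w$ *blind*.

Write $w\approx_vw'$ if these profiles share an information set of $v$ in $\Gamma$. Define $\approx_y$ in the same way using $\Gamma'$. Fixing one action and applying (c) gives, for all actions $\alpha$ of $y$ and $\gamma$ of $v$:

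- $(w,\alpha)$ and $(w',\alpha)$ share an information set in $\Gamma'$ exactly when $w\approx_vw'$;
- $(w,\gamma)$ and $(w',\gamma)$ share an information set in $\Gamma$ exactly when $w\approx_yw'$.

Call $w,w'$ *twins* if both relations hold. Call them *linked* if, in either game, an information set of the last mover contains extensions of both. A link from a blind $w$ implies $w\approx_vw'$ or $w\approx_yw'$, so $w'$ is blind too.

We claim that linked sighted profiles are twins. Given the claim, both games allow the same conditional laws of $(y,v)$. At blind profiles, the two actions are independent, with laws determined by the $\approx_y$ and $\approx_v$ classes. At sighted profiles, there is one arbitrary joint law for each class of twins. Hence $\Gamma\sim\Gamma'$.

To prove the claim, take linked sighted profiles $h,h'$ that are not twins, at minimum distance. A third profile in their box that is linked to $h$ is a twin of $h$. It is then linked to $h'$, and so is a twin of $h'$, which is impossible. Within the box, therefore, $h$ is linked only to itself and $h'$. Up to exchanging the games, two situations remain.

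*First, $h\approx_vh'$ but $h\not\approx_yh'$.* In $\Gamma'$, let $y$ mark $h$, and let $v$ play $1$ only at the information set of $(h,1)$. This set excludes $(h',0)$, because $(h',0)$ shares an information set with $(h,0)$ and $h$ is sighted. So $v$ marks $h$. By (3), no distribution in $M(\Gamma)$ matches this one, since there $v$ cannot tell $h$ from $h'$.

*Second, neither relation holds, but $(h,\alpha)$ and $(h',\beta)$ share an information set in $\Gamma'$.* Then $\alpha\ne\beta$. In $\Gamma$, let $v$ mark $h$, and let $y$ choose independently and uniformly from $\{\alpha,\beta\}$. A matching $q$ has $q(v=1,y=\alpha)>0$, so $v$ plays $1$ with positive probability after $(h,\alpha)$. By (3), $q(h',\beta)\ge1/2-1/4>0$, and $v$ never plays $1$ there. Thus $q\notin M(\Gamma')$. ∎

### A.3 Proposition 2

**Part (i).** Suppose $\Gamma\not\preceq\Gamma'$. Some $\theta$ in $\Gamma$ violates an equation (1) of $\Gamma'$, at a move $y$ with histories $h,h'$ and actions $\alpha,\beta$. Let $S$ be the set of moves preceding $y$ in $\Gamma'$, and let $H=T\setminus(S\cup\{y\})$.

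Consider the $2\times2$ matrix of the probabilities in that equation, with rows $h,h'$ and columns $\alpha,\beta$. For $v\in S$, row $h$ depends on $\theta_v$ only through the vector $u(I)=\theta_v(h_v\mid I)$, and it is linear in $u$. Likewise, row $h'$ is linear in $u'(I)=\theta_v(h'_v\mid I)$. Here $I$ ranges over the information sets of $v$ in $\Gamma$. With everything else fixed, the determinant has the form

$$\Phi=\sum_{I,J}\phi_{IJ}\,u(I)\,u'(J).$$

We replace the pairs $(u,u')$, one move at a time, keeping $\Phi\ne0$. Write $e_I$ for a unit vector and $\mathbf 1$ for the all-ones vector.

If a pure strategy at $v$ keeps $\Phi\ne0$, adopt it and put $v$ in a set $V$. This always happens when $h_v=h'_v$. In that case $u=u'$, and a nonzero quadratic form is nonzero at some $e_I$ or $e_I+e_J$. Both vectors come from pure strategies.

Otherwise $h_v\ne h'_v$, and the diagonal terms of $\Phi$ vanish on pure strategies. So the off-diagonal sum vanishes on pure strategies as well. Being affine in each $\theta_v(\cdot\mid I)$ separately, it vanishes on all strategies. Hence $\phi_{II}\ne0$ for some $I$.

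Evaluate the off-diagonal sum at the pure strategy that plays $h_v$ at $I$ and $h'_v$ elsewhere, and at the opposite strategy. This gives

$$\sum_{J\ne I}\phi_{IJ}=\sum_{J\ne I}\phi_{JI}=0.$$

Thus both $(u,u')=(e_I,\mathbf 1)$ and $(u,u')=(\mathbf 1,e_I)$ give $\Phi=\phi_{II}\ne0$. Use these two choices alternately, putting $v$ in a set $R$ for the first and in a set $R'$ for the second.

At the end, $S$ is partitioned into $V,R,R'$, with $|R|$ and $|R'|$ differing by at most one. The resulting matrix $B$ has nonzero determinant.

Define $p_\varepsilon\in M(\Gamma)$ as follows:

- Moves in $V$ use their pure strategies, and moves outside $S$ use $\theta$.
- A move $v\in R$ plays $h_v$ with probability $\varepsilon$ at its chosen information set, and plays $h'_v$ in all other cases.
- Moves in $R'$ do the same with $h$ and $h'$ exchanged.

For $\gamma\in\{\alpha,\beta\}$,

$$p_\varepsilon(h,\gamma)=\varepsilon^{|R|}\big(B(h,\gamma)+O(\varepsilon)\big),\qquad p_\varepsilon(h',\gamma)=\varepsilon^{|R'|}\big(B(h',\gamma)+O(\varepsilon)\big).\tag{4}$$

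We show that (4) holds, with uniform constants, for every $q\equiv_kp_\varepsilon$. The determinant for $q$ is then nonzero for small $\varepsilon$, so $q\notin M(\Gamma')$. By symmetry, it suffices to treat row $h$.

Let $D=\{x_R=h_R\}$. For $v\in R'$, the event $D\cap\{x_v\ne h_v\}$ requires $|R|+1$ actions, each of conditional probability at most $\varepsilon$. Hence

$$p_\varepsilon(D\cap\{x_v\ne h_v\})\le\varepsilon^{|R|+1}.\tag{5}$$

The numbers $|R|+|V|+1$ and $|R|+|H|+2$ sum to at most $t+3$. So one of them is at most $\lfloor(t+3)/2\rfloor\le k$.

*Suppose $|R|+|V|+1\le k$.* Then $q$ and $p_\varepsilon$ agree on the events in (5). They also agree on $\{x_{R\cup V}=h_{R\cup V},\ x_y=\gamma\}$, which differs from the event $(h,\gamma)$ only within the events in (5). Thus $q(h,\gamma)=p_\varepsilon(h,\gamma)+O(\varepsilon^{|R|+1})$.

*Suppose $|R|+|H|+2\le k$.* For each profile $\xi$ on $H\cup\{y\}$, put $D_\xi=D\cap\{x_{H\cup\{y\}}=\xi\}$. Let $x^\xi$ be the full profile obtained by playing $h$ on $R\cup R'$, playing $\xi$ on $H\cup\{y\}$, and following the pure strategies on $V$.

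By (5), each event $D_\xi\cap\{x_v\ne x^\xi_v\}$ has $p_\varepsilon$-probability $O(\varepsilon^{|R|+1})$. These events, and $D_\xi$ itself, involve at most $k$ moves, so they have the same probabilities under $q$. Therefore $q$ and $p_\varepsilon$ agree up to $O(\varepsilon^{|R|+1})$ at every profile in $D$. Since $D$ contains the event $(h,\gamma)$, this proves (4) for $q$.

**Part (ii).** First let $t=2r$ with $r\ge2$. In both games, $2r-1$ players observe nothing and are followed by a last mover $y$. In $\Gamma$, she learns the parity of the number of players who chose $1$. In $\Gamma'$, her only nonsingleton information set consists of the all-zero and all-one histories. These have opposite parities, so $\Gamma\not\preceq\Gamma'$.

Fix a strategy profile of $\Gamma$, and let $\mu$ be the product law of the first $2r-1$ moves. One of the two unanimous histories, call it $h$, has a set $R$ of $r$ coordinates at which its action is no more likely than the action of the other, $h'$.

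For $U\subseteq R$, let $h^U$ be $h$ with the coordinates in $U$ switched to those of $h'$. Then $\mu(h^U)\ge\mu(h)$. Also $h^U\ne h'$, because $r<2r-1$.

Let $\tau$ and $\tau'$ be $y$'s mixed actions at the parities of $h$ and $h'$. If $\mu(h)=0$, simply use $\tau'$ after $h$. Otherwise, after each $h^U$, add

$$(-1)^{|U|}\,\frac{\mu(h)}{\mu(h^U)}\,(\tau'-\tau)$$

to her mixed action. Each result is a convex combination of $\tau$ and $\tau'$. She now uses $\tau'$ after both $h$ and $h'$, so the strategy is available in $\Gamma'$.

The distribution of play changes by

$$\mu(h)\sum_{U\subseteq R}(-1)^{|U|}\,\mathbf 1_{h^U}\otimes(\tau'-\tau).$$

This vanishes on summing out any one move of $R\cup\{y\}$. Every set of $r$ moves omits one of these $r+1$ moves. Hence $\Gamma\preceq_r\Gamma'$.

For odd $t$, add to both games an initial move that nobody observes. ∎

### A.4 Proposition 3

Take the zigzag game $\Gamma$ and its rival $\Gamma'$, with $n=\lfloor(t-1)/4\rfloor\ge t/8$. Any leftover moves observe nothing and are observed by nobody in either game, so we may ignore them.

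Write $a=s_0$ and $b=s_{2n}$. A distribution $q$ belongs to $M(\Gamma')$ exactly when, for every $c$, the matrix $(q(a,b,c))_{a,b}$ has rank at most one. We call this *the matrix at $c$*.

**Part (ii).** Use the fair-coin strategies of Section 2. Given $c$, the pair $(a,b)$ is uniform on two cells in different rows and columns. Under any $q\in M(\Gamma')$, the conditional probabilities of these two cells have product at most $1/16$. So one of them has probability at most $q(c)/4$. The union of these cells over $c$ has probability $1/2$ under $p$ and at most $1/4$ under $q$.

**Part (i).** Let $k\ge1$ and $K=2k$. Define

$$\Lambda=6^{20d}(2d^2)^{15},\qquad \eta=4^{-d}/\Lambda,$$

so that $\eta\le\min(\delta,1/d)$. Choose $m$ with $(1-2\eta)^m\le\delta$. We prove $k$-imitation whenever $n\ge(4m+20)dK$. This gives the proposition with $C_d=16(4m+20)d$.

Fix a strategy profile of $\Gamma$. Represent monitor $i$'s randomization by an independent random table $u_i$, which lists her action for each pair $(s_{i-1},s_i)$. The *blocks*

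$$\omega_j=(s_{2j-1},\,s_{2j},\,u_{2j-1},\,u_{2j}),\qquad j=1,\dots,n,$$

are independent of one another and of $a$. Let $P$ denote their law.

Each move is a function of $a$ and at most two blocks. We therefore keep the law of $a$ and construct, for each $a$, a new law on $\omega$ that agrees with $P$ on any $K$ blocks. It suffices to do this so that every matrix has rank at most one.

The report $c_{2j}$ depends only on block $j$. Fix a most likely value of it, and call the block *unusual* if the report has any other value. Let $\varepsilon_j\le1-1/d$ be the probability of this event.

**Case 1: at least $4dmK$ blocks have $\varepsilon_j>\eta$.**

From these blocks, form disjoint families, one for each value of $a$. Each family has $4K$ groups of $m$ blocks. Consider the parity of the number of unusual blocks in a group. Its bias is $\prod_j|1-2\varepsilon_j|\le\delta$. We can thus generate it as a fixed value with probability at most $\delta$, and as a fair coin otherwise.

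Within a family, use Lemma 2 to reweight the events that a parity is fixed, so that more than $2K$ parities are always fair coins. Then condition those coins on the family's total parity taking a prescribed value. Neither step changes the law of any $K$ parities. Finally, draw each group's blocks from $P$ conditional on its parity.

Do this independently across families, prescribing odd parity for the family of the realized $a$ and even parity for the others. The law of any $K$ blocks is preserved, and $c$ determines $a$. Each matrix has at most one nonzero row.

**Case 2: at least $20dK$ blocks have $\varepsilon_j\le\eta$.**

From these blocks, choose disjoint sets $F_a$ of size $4K$, one for each value of $a$, and a further set $G$ of size $16dK$. Assign the largest values of $\varepsilon_j$ to the sets $F_a$. Then, for some $\varepsilon\le\eta$, we have $\varepsilon_j\ge\varepsilon$ on every $F_a$ and $\varepsilon_j\le\varepsilon$ on $G$.

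If $\varepsilon=0$, some monitor's report is constant. The two sides of that monitor are independent, and the original distribution already lies in $M(\Gamma')$. Assume $\varepsilon>0$.

*Step 1: an unlikely event.* For $j\in G$, let $X_j$ and $Y_j$ be the sets of values of $s_{2j-1}$ and $s_{2j}$ that have probability at least $\varepsilon^{1/3}$. Call block $j$ *regular* if

- $s_{2j-1}\in X_j$ and $s_{2j}\in Y_j$, and
- the table $u_{2j}$ gives the usual report on all of $X_j\times Y_j$.

Each pair in $X_j\times Y_j$ has probability at least $\varepsilon^{2/3}$. Its table entry is therefore unusual with probability at most $\varepsilon^{1/3}$. So the block is irregular with probability at most $(2d+d^2)\varepsilon^{1/3}\le2d^2\varepsilon^{1/3}$.

Let $Z$ be the event that at least $16K$ blocks of $G$ are irregular. Condition on at most $K$ blocks of $G$ and on any blocks outside $G$. At least $15K$ of the remaining blocks must be irregular for $Z$ to occur, so

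$$P(Z\mid\cdot)\le2^{16dK}(2d^2)^{15K}\varepsilon^{5K}.\tag{6}$$

*Step 2: deleting part of $Z$ makes every matrix rank one.* Fix $c$. Let $Q(a,b)$ be the original probability of $(a,b,c)$, and let $L(a,b)$ be the probability of $(a,b,c)$ together with the complement of $Z$. We verify (2).

Take $\ell\le d$ configurations of senders and tables outside $Z$, all with reports $c$, and with end senders $(a_i,b_i)$. Together they have fewer than $16dK$ irregular blocks in $G$. Let $j$ be the first block of $G$ that is regular in all of them.

Cut each configuration into a left part $(s_0,\dots,s_{2j-1};u_1,\dots,u_{2j})$ and a right part containing the rest. Join the left part of configuration $i+1$ to the right part of configuration $i$, cyclically. Regularity preserves the report $c_{2j}$, and the other reports are unaffected. The new configurations have end senders $(a_{i+1},b_i)$, and the product of their probabilities is unchanged.

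Block $j$ is still the first block of $G$ that is regular in all of them, so the operation is injective. Summing gives (2).

By Lemma 3, there is a matrix of rank at most one between $L$ and $Q$. Equivalently, there are numbers $\lambda(a,b,c)\in[0,1]$ such that reweighting the original distribution by $1-\lambda\mathbf 1_Z$ gives rank at most one at every $c$.

*Step 3: reports that determine $a$.* Call $F_a$ *loud* if at least $2K$ of its blocks are unusual. This is determined by $c$.

Given $a$, let $W_a$ be the product of the densities from Lemma 2 for the sets $F_{a'}$ with $a'\ne a$, applied to the events that their blocks are unusual. Then $W_a$ is a function of $c$ and preserves the law of any $K$ blocks. It vanishes if some other set $F_{a'}$ is loud, and lies in $[2^{-d},2^d]$ otherwise.

Reset $\lambda$ to zero whenever any set is loud, and put $g_a=W_a\lambda\mathbf 1_Z$. Under the weights $W_a-g_a\ge0$, every matrix has rank at most one. If no set is loud, we have only rescaled the rows of the matrix from Step 2. If $F_a$ is loud, all rows other than $a$ vanish.

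*Step 4: restoring the tables.* Apply Lemma 1 to $g_a$. Let $J$ be the union of $G$ and all the sets $F_{a'}$, and hold the blocks outside $J$ fixed. Choose the densities as follows:

- on $F_a$, let $r_j\le1/\varepsilon$ condition on the block being unusual;
- on every other $F_{a'}$, let $r_j\le2$ condition on the block being usual;
- on $G$, let $r_j=1$.

Then $\tilde g_a$ vanishes unless $F_a$ has at least $3K$ unusual blocks and every other $F_{a'}$ has at most $K$. Where these conditions hold, $g_a=0$ and $W_a\ge2^{-d}$. By (6),

$$|\tilde g_a|\le3^{20dK}\cdot2^d\,2^{16dK}(2d^2)^{15K}\varepsilon^{5K}\cdot\varepsilon^{-4K}2^{4dK}=2^d(\Lambda\varepsilon)^K\le2^{-d}.$$

So $W_a-g_a+\tilde g_a$ is nonnegative. By Lemmas 1 and 2, it is a probability density that preserves the law of any $K$ blocks.

It remains to check the ranks. If no set is loud at $c$, every $\tilde g_a$ vanishes there and Step 3 applies. If $F_a$ is loud at $c$, then $W_{a'}$, $g_{a'}$ and $\tilde g_{a'}$ all vanish there for $a'\ne a$, so only row $a$ can be nonzero.

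The resulting distribution of play lies in $M(\Gamma')$ and has the original marginals on every set of $k$ moves. ∎
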